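# Sharp uniform rates for the group adaptive LASSO in quantile varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Wang and Zhu (2013) select variables in quantile varying coefficient models by adaptively penalizing the $L_\gamma$ norm of each group of spline coefficients. For fixed coefficient functions, they obtain the same asymptotic properties for $\gamma=1$ and $\gamma=2$. We determine how fast this estimator can converge uniformly over a Hölder ball of order $r>1$ while excluding all irrelevant covariates. We consider bounded nondegenerate designs with a fixed number of covariates, and a nonrandom, diverging number of equally spaced knots of order at most $n^{2/5}$. The squared error rate is $n^{-2r/(2r+2/\gamma)}$ for $1\le\gamma\le2$ and $n^{-2r/(2r+1)}$ for $2\le\gamma<\infty$. These rates cannot be improved even with three covariates, provided that the class admits sufficiently correlated designs. Thus the $L_1$ norm costs as much as a second smoothing variable. The lower bound allows any data-driven regularization parameter and any weights that are nonincreasing in the $L_\gamma$ norm of the unpenalized estimate. Computing the weights from the dual norm removes the loss, apart from a logarithm when $\gamma=1$.

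## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) let the effect of each covariate change smoothly with time. Their quantile versions were studied by Kim (2007) for independent observations and by Wang et al. (2009) for repeated measurements. With $n$ independent subjects, the $i$th of which is observed $J_i$ times, the model at level $\tau\in(0,1)$ is

$$y_{ij}=\mathbf x_{ij}'\beta(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i. \tag{1}$$

Here $t_{ij}\in[0,1]$, $\mathbf x_{ij}=(1,x_{ij}^{(1)},\dots,x_{ij}^{(p)})'$, $\beta=(\beta_0,\dots,\beta_p)'$, and the conditional $\tau$th quantile of $\epsilon_{ij}$ is zero.

Tang et al. (2013) expand each $\beta_k$ in B-splines and apply an adaptive LASSO penalty (Zou, 2006) to the $L_\gamma$ norm of its coefficients. We call their method GAL$_\gamma$. For fixed functions of smoothness $r$, their Theorem 1 gives consistent selection and the squared error rate $n^{-2r/(2r+1)}$, for both $\gamma=1$ and $\gamma=2$. They conclude that the two norms are asymptotically equivalent, and they favor $\gamma=1$ because it leads to a linear program. Related guarantees were obtained by Huang et al. (2010) for additive mean regression, by Noh et al. (2012) for quantile varying coefficient models, and by Honda et al. (2019) for such models with very many covariates. These results concern nonzero components that are fixed or sufficiently separated from zero.

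The optimality of $n^{-2r/(2r+1)}$, however, is a statement about the worst case over a smoothness class (Stone, 1982). It is therefore natural to ask whether the theorem of Tang et al. (2013) can be made uniform. In parametric regression the answer to the corresponding question is negative: an estimator that excludes null variables consistently is not uniformly root-$n$ consistent (Leeb and Pötscher, 2008). The uniform rates of the adaptive LASSO were derived by Pötscher and Schneider (2009) and Amann and Schneider (2018). Within-group norms have been compared for nonadaptive penalties by Liu and Zhang (2008), Obozinski et al. (2011) and Lounici et al. (2011). We are not aware of a sharp uniform rate for adaptive penalties on spline groups of growing size.

In this paper we show that the answer depends on $\gamma$. We require that irrelevant covariates be excluded with probability approaching one, with no condition on the size of the relevant coefficients. Under the conditions of Section 3, the best uniform squared error rate of GAL$_\gamma$ is then

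$$n^{-2r/(2r+\max\{1,\,2/\gamma\})},\qquad 1\le\gamma<\infty .$$

The upper bound holds for every fixed $p$, and the matching lower bound uses $p=3$. Selection costs nothing in rate when $\gamma\ge2$, and it costs a power of $n$ when $\gamma<2$. For $r=2$, the rate is $n^{-4/5}$ for GAL$_2$ and $n^{-2/3}$ for GAL$_1$. This is compatible with the result of Tang et al. (2013) for fixed functions.

Our lower bound uses an irrelevant covariate that is a noisy sum of two relevant ones. Zhao and Yu (2006) used such a design against the ordinary LASSO; see van de Geer et al. (2011) for the role of weights in the underlying irrepresentable condition. Adaptive weights are intended to overcome such designs. We show that for $\gamma<2$ they can fail to do so even when the relevant coefficients exceed the estimation error by a power of $n$. Our upper bounds use the primal–dual witness method of Wainwright (2009).

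Section 2 defines the estimators and the criterion. Section 3 states the results, and Section 4 constructs the examples for the lower bound. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. The method

### 2.1. Estimation

Let $\pi(t)=(B_1(t),\dots,B_q(t))'$ be the B-splines of degree $m$ with $k_n$ equally spaced interior knots, normalized to sum to one, where $q=k_n+m+1$. Put $\Pi_{ij}=\mathbf x_{ij}\otimes\pi(t_{ij})$, $N=\sum_iJ_i$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For $\theta=(\theta_0',\dots,\theta_p')'$ with $\theta_k\in\mathbb R^q$, define

$$l(\theta)=\sum_{i,j}\rho_\tau(y_{ij}-\Pi_{ij}'\theta)+\lambda_n\sum_{k=1}^p\omega_k\|\theta_k\|_\gamma . \tag{2}$$

Let $\tilde\theta$ minimize (2) with $\lambda_n=0$. GAL$_\gamma$ takes

$$\omega_k=\|\tilde\theta_k\|_\gamma^{-\delta}, \tag{3}$$

finds a minimizer $\hat\theta$ of (2), and reports $\hat\beta_k=\pi'\hat\theta_k$. An infinite weight forces its group to be zero. Our results hold for every choice of minimizers.

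In the lower bound we allow all *monotone weights*

$$\omega_k=\omega(\|\tilde\theta_k\|_\gamma),\qquad \omega:(0,\infty)\to[0,\infty)\ \text{nonincreasing}. \tag{4}$$

These include (3) for every $\delta\ge0$, as well as one-step SCAD weights (Zou and Li, 2008) computed from the $L_\gamma$ norm.

### 2.2. A joint criterion for selection and estimation

Arbitrarily small nonzero functions cannot be detected, so exact selection cannot hold uniformly. For $R>0$ we consider instead the event

$$\mathcal E(R)=\Big\{\hat\beta_k\equiv0\text{ for all }k\ge1\text{ with }\beta_k\equiv0,\quad \max_{0\le k\le p}\|\hat\beta_k-\beta_k\|_{L_2}\le R\Big\}.$$

Its two parts correspond to parts (a) and (b) of Theorem 1 in Tang et al. (2013), with the error integrated over $[0,1]$. On $\mathcal E(R)$, the selected model is exactly correct if every nonzero $\beta_k$, $k\ge1$, has $L_2$ norm greater than $R$.

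## 3. Large-sample properties

We write $a_n\sim b_n$ if $a_n/b_n$ is bounded away from zero and infinity, and we define $\gamma^*$ by $1/\gamma+1/\gamma^*=1$. Fix $\tau$, $p$, $J$, $M\ge1$ and $r=d+v>1$, where $d$ is an integer and $0<v\le1$. The $J_i$ are nonrandom and satisfy $1\le J_i\le J$. Let $\mathcal P_n$ be the set of models (1) with independent subjects that satisfy B1–B4.

**B1** Each $\beta_k$ and its first $d$ derivatives are bounded by $M$, and $|\beta_k^{(d)}(t)-\beta_k^{(d)}(t')|\le M|t-t'|^v$.

**B2** Each $t_{ij}$ has a density on $[0,1]$ with values in $[1/M,M]$.

**B3** The covariates are bounded by $M$, and the smallest eigenvalue of $E(\mathbf x_{ij}\mathbf x_{ij}'\mid t_{ij})$ is at least $1/M$.

**B4** Given $(t_{ij},\mathbf x_{ij})$, the error $\epsilon_{ij}$ has $\tau$th quantile zero. Its conditional density is at most $M$ everywhere and at least $1/M$ on $[-1/M,1/M]$.

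The dependence within a subject is arbitrary. Condition B3 strengthens the unconditional eigenvalue condition of Tang et al. (2013). Some strengthening is needed for identifiability, as the covariate $x^{(1)}=t$ shows. We also impose one condition on the basis.

**B5** The degree $m\ge r$ is fixed, and $k_n$ is nonrandom with $k_n\to\infty$ and $k_n=O(n^{2/5})$.

Define

$$\sigma_n=(q/n)^{1/2}+q^{-r},\qquad \kappa=\min\Big\{1,\ \frac{2r+1}{2r+2/\gamma}\Big\}.$$

The unpenalized estimator has error of order at most $\sigma_n$.

**Theorem 1.** *Assume B5, and let $1\le\gamma<\infty$ and $\delta\ge1$. Use the weights (3) and*

$$\lambda_n=\Lambda N\sigma_n^{2\kappa}(q^{1/\gamma}\sigma_n)^{\delta-1},$$

*where $\Lambda$ is a sufficiently large constant. Then there is a constant $C$ such that*

$$\inf_{P\in\mathcal P_n}P\{\mathcal E(C\sigma_n^\kappa)\}\to1 .$$

For $\gamma<2$, the bound $\sigma_n^\kappa$ is of larger order than $\sigma_n$. The next theorem shows that this loss is unavoidable.

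**Theorem 2.** *Assume B5. Let $1\le\gamma\le2$ and $p=3$, and let $M$ be sufficiently large.*

*(a) For large $n$ there are models $P_n\in\mathcal P_n$ with $\beta_1=\beta_2$, $\beta_3\equiv0$ and $\|\beta_1\|_{L_2}\sim\sigma_n^\kappa$ for which the following holds with probability approaching one. Simultaneously for all $\lambda_n\ge0$ and all monotone weights (4), every minimizer of (2) satisfies*

$$\hat\beta_3\equiv0\quad\Longrightarrow\quad\hat\beta_1\equiv\hat\beta_2\equiv0. \tag{5}$$

*(b) If $q^{2r+1+2/\gamma}/n\to\infty$, the same holds with $\|\beta_1\|_{L_2}\sim(q/n)^{\kappa/2}$ in a model where the distribution of $(t_{ij},\mathbf x_{ij},\epsilon_{ij})$ does not depend on $n$.*

By (5), the irrelevant covariate belongs to every nonempty model on the solution path. No rule for choosing $\lambda_n$ or $\delta$, including the Schwarz criterion and cross-validation, can then find the true model.

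**Corollary 1.** *Let $1\le\gamma<\infty$, $m\ge r$ and $p=3$, let $M$ be sufficiently large, and put*

$$R_{n,\gamma}=n^{-r/(2r+\max\{1,\,2/\gamma\})}.$$

*(a) For $k_n\sim n^{1/(2r+1)}$ and any fixed $\delta\ge1$, GAL$_\gamma$ can be tuned so that $\inf_{\mathcal P_n}P\{\mathcal E(CR_{n,\gamma})\}\to1$ for some $C$.*

*(b) There is $c>0$ such that $\inf_{\mathcal P_n}P\{\mathcal E(cR_{n,\gamma})\}\to0$ for every $k_n$ satisfying B5 and every data-driven choice of $\lambda_n$ and of monotone weights.*

**Remark 1.** For $\gamma\le2$, the theorems also identify $R_{n,\gamma}$ as the order of the smallest $L_2$ signal size at which exact selection can be guaranteed. Take $k_n\sim n^{1/(2r+1)}$ and the model of Theorem 2(b) for $\gamma=1$. With probability approaching one, GAL$_2$ tuned as in Theorem 1 selects the true model, whereas GAL$_1$ misses it for every $\lambda_n$.

The loss can be removed without changing the penalty norm. Put $\sigma_n^*=\sigma_n$ if $\gamma>1$, and $\sigma_n^*=(q\log q/n)^{1/2}+q^{-r}$ if $\gamma=1$.

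**Theorem 3.** *Assume B5, and let $1\le\gamma\le2$ and $\delta\ge1$. In (2), take*

$$\omega_k=\|\tilde\theta_k\|_{\gamma^*}^{-\delta},\qquad \lambda_n=\Lambda Nq^{\delta/\gamma^*-1/\gamma}(\sigma_n^*)^{1+\delta},$$

*where $\Lambda$ is a sufficiently large constant. Then $\inf_{\mathcal P_n}P\{\mathcal E(C\sigma_n^*)\}\to1$ for some $C$.*

For $1<\gamma\le2$ and $k_n\sim n^{1/(2r+1)}$, this gives the optimal rate. For $\gamma=1$, each weight is computed from the largest absolute coefficient in its group, and (2) is still a linear program. The choice $k_n\sim(n/\log n)^{1/(2r+1)}$ then gives the squared error rate $(\log n/n)^{2r/(2r+1)}$ in place of $n^{-2r/(2r+2)}$.

## 4. Examples

In both examples the $N$ observations are independent and identically distributed, and $t$ is uniform on $[0,1]$. The error is independent of the design and is normal with variance one and $\tau$th quantile zero. Given $t$, the variables $x^{(1)},x^{(2)},z\in\{-1,1\}$ are independent, and $x^{(1)}$ and $x^{(2)}$ have mean zero. The irrelevant covariate is

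$$x^{(3)}=\tfrac34\big(x^{(1)}+x^{(2)}\big)+\alpha z,$$

where $\alpha>0$ is a small constant.

Fix two nonzero infinitely differentiable functions $\chi$ and $\phi$. The function $\chi$ is nonnegative and supported on $[-1,1]$. The function $\phi$ has period one, is bounded by $1/2$, and is orthogonal on $[0,1]$ to all polynomials of degree at most $2m$. Put $\phi_n(t)=\phi((k_n+1)t)$.

For a large constant $K\ge1$ and a number $b$ specified below, let

$$\sigma=(q/n)^{1/2}+b,\qquad h=(K\sigma)^{1/(r+1/\gamma)},\qquad g_l=h^r\chi\Big(\frac{l-q/2}{qh}\Big),\quad l=1,\dots,q.$$

The coefficient functions are

$$\beta_0=b\phi_n,\qquad \beta_1=\beta_2=\pi'g,\qquad \beta_3\equiv0.$$

The relevant effects are bumps with width of order $h$ and height of order $h^r$. Their $L_\gamma$ norms are of the same order as the noise, so the weights do not recognize them. For $\gamma<2$, their $L_2$ norms are much larger.

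### 4.1. Example 1

Take $b=0$ and $E(z\mid t)=0$. The design does not depend on $n$, and there is no approximation error. This example proves Theorem 2(b). It also suffices for Theorem 2(a) when $k_n\sim n^{1/(2r+1)}$, the order used by Tang et al. (2013).

### 4.2. Example 2

Take $b=q^{-r}$ and $E(z\mid t)=\phi_n(t)$. The approximation error of the intercept now enters the weights in the same way as noise. This example proves Theorem 2(a), and shows that using fewer knots does not improve the worst case.

**Remark 2.** For $\gamma<2$, a polynomial loss remains under B5 even on the single design of Example 1. If $q\ge n^{\kappa/(2r+\kappa)}$, Theorem 2(b) applies. For smaller $q$, take $\beta_0=q^{-r}\phi_n$, which is orthogonal to the spline space. In either case, $\mathcal E(R)$ can hold uniformly only if $R$ is of order at least $n^{-r\kappa/(2r+\kappa)}$. This exceeds $n^{-r/(2r+1)}$ by a power of $n$.

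## 5. Discussion

Under B1–B5, the guarantee of Tang et al. (2013) can be made uniform at the optimal rate for $2\le\gamma<\infty$, but not in general for $\gamma<2$. The reason is that two different norms enter the method. The weight of a group is computed from the $L_\gamma$ norm, while its entry into the model is decided by the $L_{\gamma^*}$ norm of its score. When $\gamma<2$, an effect of short duration can be small in the first norm and large in the second.

The lower bound is a worst-case result. It uses strongly correlated covariates, although their condition number stays bounded, and we have not characterized the designs on which the loss occurs. The number of knots is nonrandom. The upper bounds use tuning constants that depend on the model class, and they concern exact minimizers of (2). We do not claim that the logarithm in Theorem 3 is necessary.

## Appendix

For a group of coefficients, or several groups stacked together, write

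$$|u|_a=q^{-1/a}\|u\|_a,\qquad \langle u,w\rangle=q^{-1}u'w.$$

The norms $|\cdot|_\gamma$ and $|\cdot|_{\gamma^*}$ are dual under this inner product. On a single group, $|u|_a$ is nondecreasing in $a$. Positive constants $c,C$ depend only on the fixed parameters of the problem, and $n$ is taken sufficiently large.

We use two standard facts about splines (Schumaker, 1981, Chapter 6; DeVore and Lorentz, 1993, Chapter 5). First, $c|u|_a\le\|\pi'u\|_{L_a}\le C|u|_a$ for $1\le a\le\infty$. Second, under B1 there is a vector $\theta^0$, with $\theta_k^0=0$ whenever $\beta_k\equiv0$, such that

$$\max_k\|\beta_k-\pi'\theta^0_k\|_{L_\infty}\le Cb \tag{6}$$

with $b=q^{-r}$.

Lemmas 2–4 hold for any $\theta^0$ and $0\le b\le q^{-r}$ satisfying (6). Put $\sigma=(q/n)^{1/2}+b$. Let $\sigma_{(a)}=\sigma$ for $a<\infty$, let $\sigma_{(\infty)}=(q\log q/n)^{1/2}+b$, and write $\sigma_*=\sigma_{(\gamma^*)}$. By B5 and $r>1$, we have $\sigma=O(q^{-3/4})$ and $\kappa>3/4$. Hence

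$$q^{1/2}\sigma^\kappa\to0,\qquad q^{1/2}\sigma_*\to0. \tag{7}$$

A *score at* $\theta$ is any vector

$$S=\frac qN\sum_{i,j}\psi_{ij}\Pi_{ij},\qquad \psi_{ij}\in\partial\rho_\tau(y_{ij}-\Pi_{ij}'\theta).$$

For fixed $\theta$ it is almost surely unique, and we denote its expectation by $\bar S(\theta)$.

After division by $N$, the penalty in (2) is $\sum_k\mu_k|\theta_k|_\gamma$, where $\mu_k=\lambda_n\omega_kq^{1/\gamma}/N$. If the weights are finite, every minimizer has a score satisfying

$$S_0=0,\qquad |S_k|_{\gamma^*}\le\mu_k,\qquad \langle S_k,\hat\theta_k\rangle=\mu_k|\hat\theta_k|_\gamma\quad(k\ge1). \tag{8}$$

When some groups are constrained to be zero, (8) holds for the remaining groups.

**Lemma 1.** *Let $f$ satisfy the bounds in B1. If $0<h\le1$ and $\|f\|_{L_\gamma}\le h^{r+1/\gamma}$, then $\|f\|_{L_a}\le Ch^{r+1/a}$ for $\gamma\le a\le\infty$.*

**Proof.** This is a Gagliardo–Nirenberg inequality. On any interval of length $h$, the function $f$ is within $Mh^r$ of a polynomial of degree $d$. Equivalence of norms on these polynomials gives

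$$\|f\|_{L_\infty}\le C(h^{-1/\gamma}\|f\|_{L_\gamma}+h^r)\le Ch^r.$$

Now use $\|f\|_{L_a}\le\|f\|_{L_\infty}^{1-\gamma/a}\|f\|_{L_\gamma}^{\gamma/a}$. $\square$

**Lemma 2.** *Let $Z_l$ be the supremum of $|S_{k,l}-\bar S_{k,l}(\theta)|$ over all $k$, all $\theta$ and all scores $S$ at $\theta$. For a suitable $C$, the event*

$$\Omega_n=\big\{|Z|_a\le C\sigma_{(a)}\text{ for }a=2,\gamma,\gamma^*\big\}$$

*has probability approaching one, uniformly over $\mathcal P_n$.*

**Proof.** Let $S^+$ and $S^-$ be the scores that assign $\tau$ and $\tau-1$, respectively, to zero residuals. Both have expectation $\bar S(\theta)$. Every score satisfies

$$|S_{k,l}-S^+_{k,l}|\le M(S^+_{0,l}-S^-_{0,l}),$$

so it suffices to treat $S^\pm$ when bounding the moments of $Z_l$.

We use the following maximal inequality. If $\xi_1,\dots,\xi_n$ are independent and $\mathcal F$ is a VC-subgraph class with envelope $F$, then for $a\ge2$,

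$$\Big[E\sup_{f\in\mathcal F}\Big|\sum_i\{f(\xi_i)-Ef(\xi_i)\}\Big|^a\Big]^{1/a}\le C\sqrt a\,\Big[E\Big\{\sum_iF(\xi_i)^2\Big\}^{a/2}\Big]^{1/a}. \tag{9}$$

Here $C$ depends only on the VC index. This follows from symmetrization, sub-Gaussian chaining and the VC entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

Fix $k$, $l$ and the visit number $j$. The corresponding summands of $S^\pm_{k,l}$ are independent across subjects. They involve at most $(p+1)(2m+1)$ coordinates of $\theta$, through the indicator of a half-space. They therefore form a class of bounded VC index, with envelope $(q/N)M\,I(t\in\operatorname{supp}B_l)$.

The number of subjects with $t_{ij}\in\operatorname{supp}B_l$ is a sum of independent indicators with mean at most $Cn/q$. Its $L_{a/2}$ norm is at most $C(n/q+a)$. Applying (9) and summing over $j$ and $k$ gives

$$(EZ_l^a)^{1/a}\le C(aq/n)^{1/2},\qquad 2\le a\le n/q. \tag{10}$$

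Markov's inequality with $a=\log q$, followed by a union bound, gives the required bound on $|Z|_\infty$.

For fixed finite $a\ge2$, put $V=|Z|_a^a$. By (10), $EV\le C(q/n)^{a/2}$. Replacing one subject changes at most $2J(m+1)$ of the $Z_l$, each by at most $Cq/n$. It therefore changes $V$ by at most $Cn^{-1}(|Z|_\infty+q/n)^{a-1}$. The Efron–Stein inequality and (10) give

$$\operatorname{var}V\le Cn^{-1}(q\log q/n)^{a-1}=o\{(q/n)^a\}.$$

Chebyshev's inequality proves the bound for this $a$. Indices $a<2$ follow by monotonicity. $\square$

**Lemma 3.** *There is $\eta>0$ such that, on $\Omega_n$, every score at a point with $|\theta-\theta^0|_\infty\le\eta$ satisfies*

$$S=-H(\theta-\theta^0)+e,\qquad |e|_a\le C\sigma_{(a)}\quad(a=2,\gamma,\gamma^*). \tag{11}$$

*The matrix $H$ depends on $\theta$, is symmetric, and has eigenvalues in $[c,C]$. For every set $U$ of groups, $H$ and $H_{UU}^{-1}$ have operator norm at most $C$ in each $|\cdot|_a$, $1\le a\le\infty$.*

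**Proof.** Let $F_{ij}$ be the conditional distribution function of $\epsilon_{ij}$. Then

$$\bar S(\theta)=\frac qN\sum_{i,j}E\big[\{\tau-F_{ij}(\Pi_{ij}'\theta-\mathbf x_{ij}'\beta(t_{ij}))\}\Pi_{ij}\big].$$

By (6) and B2–B4, $|\bar S(\theta^0)|_\infty\le Cb$. Also $\bar S(\theta)-\bar S(\theta^0)=-H(\theta-\theta^0)$, where

$$H=\frac qN\sum_{i,j}E(\bar f_{ij}\Pi_{ij}\Pi_{ij}')$$

and $\bar f_{ij}$ is the average of the conditional density between the two arguments of $F_{ij}$. For small $\eta$, we have $\bar f_{ij}\in[1/M,M]$. The eigenvalue bounds follow from B2, B3 and spline norm equivalence. Lemma 2 then gives (11).

Entries of $H$ vanish when their spline indices differ by more than $m$, so its absolute row sums are bounded. For the inverse we use the decay argument for band matrices (cf. Demko et al., 1984). Write

$$H_{UU}^{-1}=C^{-1}\sum_{i\ge0}(I-H_{UU}/C)^i.$$

The $i$th power has $O(i+1)$ nonzero entries in each row, each at most $(1-c/C)^i$ in absolute value. Thus the inverse also has bounded absolute row sums. A symmetric matrix with bounded absolute row sums is bounded in every $|\cdot|_a$. $\square$

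**Lemma 4.** *Let $\mathcal V$ be a subspace obtained by setting some groups to zero, and let $Q$ be a finite convex function on $\mathcal V$. Let $D\ge\sigma$ be nonrandom with $q^{1/2}D\to0$. Suppose that $\theta^1\in\mathcal V$ satisfies*

$$|\theta^1-\theta^0|_2\le D,\qquad Q(\theta^1)-Q(\theta)\le D^2+D|\theta-\theta^1|_2\quad(\theta\in\mathcal V).$$

*On $\Omega_n$, the function $N^{-1}\sum\rho_\tau(y_{ij}-\Pi_{ij}'\theta)+Q(\theta)$ attains its minimum on $\mathcal V$. Every minimizer satisfies $|\theta-\theta^0|_2\le CD$, and (11) holds there.*

**Proof.** Consider $\theta\in\mathcal V$ with $|\theta-\theta^1|_2=R$, where $R$ is a large constant multiple of $D$. Since $|u|_\infty\le q^{1/2}|u|_2$, Lemma 3 applies throughout the ball of radius $R$ about $\theta^1$. By convexity, the directional derivative of the objective at $\theta$ in the direction $\theta-\theta^1$ is at least

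$$-\langle S,\theta-\theta^1\rangle+Q(\theta)-Q(\theta^1)\ge cR^2-CDR-D^2>0.$$

The objective therefore increases strictly along every ray from $\theta^1$ beyond this sphere, which proves the claims. $\square$

Taking $Q=0$ and $\theta^1=\theta^0$ shows that (11) applies at $\tilde\theta$. Zero is a score there, so on $\Omega_n$,

$$|\tilde\theta-\theta^0|_a\le C\sigma_{(a)},\qquad a=2,\gamma,\gamma^*. \tag{12}$$

### Proofs of Theorems 1 and 3

We take $b=q^{-r}$ and work on $\Omega_n$. For Theorem 1, put $w=\gamma$, $R=\sigma^\kappa$ and $\bar\mu=\sigma^{2\kappa-1}$. For Theorem 3, put $w=\gamma^*$ and $R=\bar\mu=\sigma_*$. In both cases $\sigma_*\le C\bar\mu$, and the stated tuning gives

$$\mu_k=\Lambda\bar\mu\,\nu_k^{-\delta},\qquad \nu_k=|\tilde\theta_k|_w/\sigma_{(w)}.$$

*Step 1: separating the groups.* By (12), there is $C_0\ge1$ such that $|\tilde\theta_k-\theta^0_k|_w\le C_0\sigma_{(w)}$ for all $k$. Let $L\ge2$ be a constant to be chosen. At least one of the $p+1$ intervals $(C_0L^i,C_0L^{i+1}]$, $i=0,\dots,p$, contains none of $\nu_1,\dots,\nu_p$. Call it $(A,LA]$, and set

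$$W=\{k\ge1:\nu_k\le A\},\qquad U=\{0,\dots,p\}\setminus W.$$

Every irrelevant covariate belongs to $W$. Below, $C_L$ denotes constants that may depend on $L$ but not on $\Lambda$.

For $k\in W$ we have $|\theta_k^0|_w\le2A\sigma_{(w)}$. We claim that

$$|\theta^0_W|_{\gamma^*}\le C_L\bar\mu,\qquad |\theta^0_W|_2\le C_LR. \tag{13}$$

For Theorem 3, and for Theorem 1 with $\gamma\ge2$, this follows from monotonicity of the norms. For Theorem 1 with $\gamma<2$, (6) gives $\|\beta_k\|_{L_\gamma}\le C_L\sigma$. Apply Lemma 1 with $a=\gamma^*$ and with $a=2$, noting that

$$\frac{r+1/\gamma^*}{r+1/\gamma}=2\kappa-1,\qquad \frac{r+1/2}{r+1/\gamma}=\kappa.$$

Returning to coefficients by (6) proves (13).

*Step 2: the restricted problem.* Minimize the objective over $\mathcal V=\{\theta:\theta_W=0\}$. Take $\theta^1_U=\theta^0_U$, $\theta^1_W=0$ and $Q(\theta)=\sum_{k\in U\setminus\{0\}}\mu_k|\theta_k|_\gamma$.

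For Theorem 1, each $k\in U\setminus\{0\}$ has $\nu_k\ge1$ and $|\theta^0_k|_\gamma\le2\nu_k\sigma$. Since $\delta\ge1$,

$$Q(\theta^1)\le2p\Lambda\bar\mu\sigma=2p\Lambda R^2.$$

For Theorem 3, we have $\mu_k\le\Lambda R$ on $U\setminus\{0\}$ and $\gamma\le2$. Hence

$$Q(\theta^1)-Q(\theta)\le p\Lambda R\,|\theta-\theta^1|_2 .$$

In either case Lemma 4 applies with $D$ a constant multiple of $R$, by (7) and (13). Every restricted minimizer $\check\theta$ thus satisfies $|\check\theta-\theta^0|_2=O(R)$, and (11) holds at $\check\theta$.

*Step 3: the omitted groups.* Choose a score at $\check\theta$ that satisfies (8) on $U$. By (11),

$$\check\theta_U-\theta^0_U=H_{UU}^{-1}(e_U-S_U+H_{UW}\theta^0_W).$$

Substitute this into the rows of (11) indexed by $W$. Lemma 3 and (13) give

$$|S_W|_{\gamma^*}\le C\big(|S_U|_{\gamma^*}+|\theta^0_W|_{\gamma^*}+\sigma_*\big)\le C_1\Lambda\bar\mu(LA)^{-\delta}+C_L\bar\mu,$$

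where $C_1$ depends on neither $L$ nor $\Lambda$. Choose $L$ so that $C_1L^{-\delta}\le1/3$, and then take $\Lambda\ge3C_L(C_0L^p)^\delta$. It follows that

$$|S_k|_{\gamma^*}\le\tfrac23\Lambda\bar\mu A^{-\delta}<\mu_k,\qquad k\in W.$$

By the subgradient inequality, every $\theta$ satisfies

$$N^{-1}\{l(\theta)-l(\check\theta)\}\ge\sum_{k\in W}(\mu_k-|S_k|_{\gamma^*})|\theta_k|_\gamma,$$

with the convention $\infty\cdot0=0$. Every unrestricted minimizer therefore vanishes on $W$ and is a restricted minimizer. Step 2 and (6) complete both proofs. $\square$

### Proof of Theorem 2

We treat the two examples together. In both, $qh\to\infty$, and $h$ is bounded by a negative power of $q$. The vector $g$ is nonnegative, has $O(qh)$ nonzero entries, and satisfies

$$ch^{r+1/a}\le|g|_a\le Ch^{r+1/a}\quad(1\le a\le\infty).$$

In particular, $cK\sigma\le|g|_\gamma\le CK\sigma$ and $\|\beta_1\|_{L_2}\sim\sigma^\kappa$.

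The B-spline derivative formula gives $\|\beta_1^{(j)}\|_{L_\infty}\le Ch^{r-j}$ for $j\le d+1\le m$. Likewise, $\|\beta_0^{(j)}\|_{L_\infty}\le Cq^{j-r}$. These bounds imply B1. Conditions B2–B4 hold once $M$ is large enough, depending on the constant $\alpha$.

We apply Lemmas 2–4 to the *reference design* $(1,x^{(1)},x^{(2)},z)$, whose conditional second moment matrix has eigenvalues in $[1/2,3/2]$. The constants $c,C$ below therefore depend on neither $K$ nor $\alpha$. The reference coefficients are

$$\vartheta_0=\theta_0,\qquad \vartheta_j=\theta_j+\tfrac34\theta_3\quad(j=1,2),\qquad \vartheta_z=\alpha\theta_3 .$$

Condition (6) holds with $\vartheta^0=(0,g,g,0)$. Scores in the two designs are related by

$$S_3=\tfrac34(S_1+S_2)+\alpha S_z. \tag{14}$$

Put $D=|\vartheta^0|_2+\sigma$, so that $D=O(h^{r+1/2})$ and $q^{1/2}D\to0$. Let $\mathcal B=\{\vartheta:|\vartheta-\vartheta^0|_2\le CD\}$, with $C$ as in Lemma 4.

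*Step 1: the score of $z$.* We show that, with probability approaching one, all scores at all $\vartheta\in\mathcal B$ satisfy

$$|S_z|_1\ge c\sigma-C|\vartheta_z|_1, \tag{15}$$

$$\langle S_z,g\rangle\ge-o(\sigma^2)\qquad\text{if }\vartheta_z=0. \tag{16}$$

The term $o(\sigma^2)$ is nonrandom and does not depend on $\vartheta$.

The fitted quantile minus the true quantile is

$$u=\pi'\vartheta_0-b\phi_n+\sum_{j=1}^2x^{(j)}\pi'(\vartheta_j-g)+z\pi'\vartheta_z .$$

On $\mathcal B$ we have $Eu^2=O(h^{2r+1})$ and $|u|\le\eta_n$ for some nonrandom $\eta_n\to0$. The choice of $\phi$ gives $\int\phi_n\pi\pi'=0$. Hence, in both examples,

$$E(uz\pi)=-b\int\phi_n^2\pi+\Big(\int\pi\pi'\Big)\vartheta_z .$$

Let $f_0$ be the error density at zero. A Taylor expansion of the normal distribution function gives

$$\bar S_z(\vartheta)=\bar T-G\vartheta_z+e^\circ,\qquad \bar T=f_0qb\int\phi_n^2\pi,\qquad G=f_0q\int\pi\pi'.$$

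Since the B-splines sum to one, $|e^\circ|_1\le CEu^2=O(h^{2r+1})$. Also $\bar T_l\ge cb$ for every $l$, and $|G\vartheta_z|_1\le C|\vartheta_z|_1$.

Define the centered vector

$$T=\frac qN\sum_{i,j}\{\tau-I(\epsilon_{ij}<0)\}z_{ij}\pi(t_{ij}).$$

Let $Z^\circ_l$ be the supremum of $|S_{z,l}-\bar S_{z,l}(\vartheta)-T_l|$ over $\vartheta\in\mathcal B$ and all scores at $\vartheta$. Only observations with $t_{ij}\in\operatorname{supp}B_l$ and $|\epsilon_{ij}|\le\eta_n$ contribute to $S_{z,l}-T_l$. Apply (9) with $a=2$ and this smaller envelope, treating zero residuals as in Lemma 2. This gives

$$\max_lEZ_l^\circ\le C(\eta_nq/n)^{1/2}=o(\sigma).$$

Direct calculation gives $ET_l^2\sim q/n$ and $ET_l^4\le C(q/n)^2$. By Hölder's inequality, $E|T_l|\ge c(q/n)^{1/2}$. Since $ET_l=0$,

$$E|T_l+\bar T_l|\ge\max\{\bar T_l,\tfrac12E|T_l|\}\ge c\sigma.$$

Replacing one observation changes $|T+\bar T|_1$ by at most $2/N$, so its variance is $O(1/n)=o(\sigma^2)$. Thus $|T+\bar T|_1\ge c\sigma$ with probability approaching one. As $|Z^\circ|_1=o_p(\sigma)$ and $h^{2r+1}=o(\sigma)$, we obtain (15).

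For (16), note that $\langle\bar T,g\rangle\ge0$. The other three contributions satisfy

$$
\begin{aligned}
E\langle Z^\circ,g\rangle&=o(\sigma)|g|_1=o(\sigma^2),\\
E|\langle T,g\rangle|&\le Cn^{-1/2}|g|_2\le C\sigma(qh)^{-1/2}|g|_\gamma=o(\sigma^2),\\
|\langle e^\circ,g\rangle|&\le|e^\circ|_1|g|_\infty=O(h^{3r+1})=o(\sigma^2).
\end{aligned}
$$

The last line uses $3r+1>2r+2/\gamma$, which holds because $r>1$. Markov's inequality proves (16).

We now work on the intersection of $\Omega_n$ with the event where (15) and (16) hold. This event does not involve $\lambda_n$ or the weight function, and the rest of the argument is deterministic.

*Step 2: the order of the weights.* By Lemma 4, $\tilde\vartheta\in\mathcal B$. By (12), $|\tilde\vartheta_j|_\gamma\le CK\sigma$ for $j=1,2$. Zero is a score at $\tilde\vartheta$, so (15) gives $|\tilde\vartheta_z|_\gamma\ge|\tilde\vartheta_z|_1\ge c\sigma$. Therefore

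$$|\tilde\theta_3|_\gamma\ge c\sigma/\alpha,\qquad \big|\tilde\theta_j+\tfrac34\tilde\theta_3\big|_\gamma\le CK\sigma\quad(j=1,2).$$

If $\alpha K$ is sufficiently small, then $0<|\tilde\theta_j|_\gamma<|\tilde\theta_3|_\gamma$ for $j=1,2$. All monotone weights are then finite and satisfy

$$\mu_3\le\min(\mu_1,\mu_2). \tag{17}$$

*Step 3: large penalties.* Suppose that a minimizer violates (5), so that $\hat\theta_3=0$ and $Y=|\hat\theta_1|_\gamma+|\hat\theta_2|_\gamma>0$. By symmetry we may assume $\mu_1\le\mu_2$.

The vector $\hat\theta$ has the same coordinates in both designs, and it minimizes the objective on $\{\vartheta_z=0\}$. The penalty is smallest at zero. Lemma 4 with $\theta^1=0$ therefore shows that $\hat\theta\in\mathcal B$ and that (11) holds there.

Put $\Delta=\hat\theta-\vartheta^0$, and choose a score satisfying (8). Let $s=|S_1|_{\gamma^*}+|S_2|_{\gamma^*}$. Since $S_0=0$ and $\Delta_z=0$, Lemma 3 with $U=\{0,1,2\}$ gives

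$$|\Delta|_{\gamma^*}+|S_z|_{\gamma^*}\le C(s+\sigma_*).$$

Solving (14) for $S_2$ and using (8) and (17), we get $s\le\frac{10}3\mu_1+C\alpha(s+\sigma_*)$. For small $\alpha$ it follows that

$$|\Delta|_{\gamma^*}+|S_z|_{\gamma^*}\le C(\mu_1+\sigma_*). \tag{18}$$

The expected loss is convex and is unchanged when $\vartheta_1$ and $\vartheta_2$ are exchanged. Monotonicity of its gradient, applied to $\hat\theta$ and the exchanged point, yields

$$\langle\bar S_1(\hat\theta)-\bar S_2(\hat\theta),\ \hat\theta_1-\hat\theta_2\rangle\le0.$$

By Lemma 2, $\langle S_1-S_2,\hat\theta_1-\hat\theta_2\rangle\le C\sigma_*Y$. Together with (8), this gives

$$
\begin{aligned}
\langle S_1+S_2,\hat\theta_1+\hat\theta_2\rangle
&=2\langle S_1,\hat\theta_1\rangle+2\langle S_2,\hat\theta_2\rangle-\langle S_1-S_2,\hat\theta_1-\hat\theta_2\rangle\\
&\ge(2\mu_1-C\sigma_*)Y.
\end{aligned}
$$

Now (8), (14), (17) and (18) imply

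$$\mu_1Y\ge\langle S_3,\hat\theta_1+\hat\theta_2\rangle\ge\big\{\tfrac32\mu_1-C\sigma_*-C\alpha(\mu_1+\sigma_*)\big\}Y.$$

For small $\alpha$, we conclude that $\mu_1\le C\sigma_*$. By (18),

$$|\Delta|_{\gamma^*}\le C\sigma_*. \tag{19}$$

*Step 4: small penalties.* Restrict $\hat\theta_j$ to the support of $g$. Hölder's inequality and (19) give

$$|\hat\theta_j|_\gamma\ge|g|_\gamma-Ch^{1/\gamma-1/\gamma^*}\sigma_*\ge|g|_\gamma-C\sigma,\qquad j=1,2. \tag{20}$$

When $\gamma=1$, the last inequality uses $h(\log q)^{1/2}\to0$.

Since $S_0=0$ and $\Delta_z=0$, (11) gives

$$-\sum_{j=1}^2\langle S_j,\Delta_j\rangle\ge c|\Delta|_2^2-C\sigma|\Delta|_2 .$$

The left side is therefore nonnegative unless $|\Delta|_2\le C\sigma$. In that remaining case it is at least $-C\sigma(\mu_1+\mu_2)$, by (8) and $|\Delta_j|_\gamma\le|\Delta_j|_2$. Write $g=\hat\theta_j-\Delta_j$ and use (8) and (20). In both cases,

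$$\langle S_1+S_2,g\rangle\ge(\mu_1+\mu_2)(|g|_\gamma-C\sigma).$$

Fix $K$ so large that $|g|_\gamma-C\sigma\ge\frac89|g|_\gamma$. Then fix $\alpha$ small enough for Steps 2 and 3. By (8), (14), (16) and (17),

$$\tfrac12(\mu_1+\mu_2)|g|_\gamma\ge\mu_3|g|_\gamma\ge\langle S_3,g\rangle\ge\tfrac23(\mu_1+\mu_2)|g|_\gamma-o(\sigma^2).$$

Hence $\mu_1+\mu_2=o(\sigma)$. A final use of (14) gives

$$\alpha|S_z|_1\le\mu_3+\tfrac34(\mu_1+\mu_2)=o(\sigma).$$

This contradicts (15), because $\hat\vartheta_z=0$ and $\alpha$ is fixed. Thus (5) holds. $\square$

### Proof of Corollary 1

For every $q$ we have $\sigma_n\ge n^{-r/(2r+1)}$, and the two sides have the same order when $k_n\sim n^{1/(2r+1)}$. Also $n^{-r\kappa/(2r+1)}=R_{n,\gamma}$. Part (a) therefore follows from Theorem 1.

For $\gamma\le2$, implication (5) rules out $\mathcal E(R)$ whenever $R<\|\beta_1\|_{L_2}$. Part (b) then follows from Theorem 2(a).

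For $\gamma>2$, note that $\mathcal P_n$ contains Gaussian nonparametric regression on $t$ with $N\sim n$ independent observations. Stone (1982) showed that in this model there is $c>0$ such that, for any estimator, the worst-case probability of an $L_2$ error exceeding $cn^{-r/(2r+1)}$ tends to one. This proves part (b) in the remaining case. $\square$

## References

Amann, N., Schneider, U., 2018. Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.

Hastie, T., Tibshirani, R., 1993. Varying-coefficient models. J. R. Stat. Soc. Ser. B 55, 757–796.

Honda, T., Ing, C.-K., Wu, W.-Y., 2019. Adaptively weighted group Lasso for semiparametric quantile regression models. Bernoulli 25, 3311–3338.

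Huang, J., Horowitz, J.L., Wei, F., 2010. Variable selection in nonparametric additive models. Ann. Statist. 38, 2282–2313.

Kim, M.-O., 2007. Quantile regression with varying coefficients. Ann. Statist. 35, 92–108.

Leeb, H., Pötscher, B.M., 2008. Sparse estimators and the oracle property, or the return of Hodges' estimator. J. Econometrics 142, 201–211.

Liu, H., Zhang, J., 2008. On the $\ell_1$–$\ell_q$ regularized regression. arXiv:0802.1517.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B., 2011. Oracle inequalities and optimal inference under group sparsity. Ann. Statist. 39, 2164–2204.

Noh, H., Chung, K., Van Keilegom, I., 2012. Variable selection of varying coefficient models in quantile regression. Electron. J. Stat. 6, 1220–1238.

Obozinski, G., Wainwright, M.J., Jordan, M.I., 2011. Support union recovery in high-dimensional multivariate regression. Ann. Statist. 39, 1–47.

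Pötscher, B.M., Schneider, U., 2009. On the distribution of the adaptive LASSO estimator. J. Statist. Plann. Inference 139, 2775–2790.

Schumaker, L.L., 1981. Spline Functions: Basic Theory. Wiley, New York.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Tang, Y., Wang, H.J., Zhu, Z., 2013. Variable selection in quantile varying coefficient models with longitudinal data. Comput. Statist. Data Anal. 57, 435–449.

van de Geer, S., Bühlmann, P., Zhou, S., 2011. The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). Electron. J. Stat. 5, 688–749.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183–2202.

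Wang, H.J., Zhu, Z., Zhou, J., 2009. Quantile regression in partially linear varying coefficient models. Ann. Statist. 37, 3841–3866.

Zhao, P., Yu, B., 2006. On model selection consistency of Lasso. J. Mach. Learn. Res. 7, 2541–2563.

Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.

Zou, H., Li, R., 2008. One-step sparse estimates in nonconcave penalized likelihood models. Ann. Statist. 36, 1509–1533.
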